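\documentclass[onecolumn,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{Linear Onset of Collective Oscillations in Izhikevich Networks\\ with Finite Spike Reset and Heterogeneous Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Mean-field equations for spiking networks describe the birth of a collective rhythm as a Hopf bifurcation, whose amplitude grows like the square root of the distance from the critical point. Their derivation places the spike peak and the reset at infinity. We prove that finite values can change this law. We treat an infinite, noise-free network of Izhikevich neurons without phase reduction or moment closure. The synapses have a nonzero rise time, the threshold density is Lipschitz with compact support, and the neurons fire tonically in a frequency band that contains the collective frequency $\Omega$ and lies within $(2\Omega/3,2\Omega)$. For periodic states of amplitude $A$ whose higher harmonics are $O(A^2)$, as they are on a Hopf branch, we derive an amplitude equation with a term $A|A|$. Under explicit nondegeneracy conditions such states exist, and their amplitude is comparable to the distance from the critical point. For narrow threshold distributions, these conditions hold for generic synaptic kernels at any reset and adaptation strength, provided that the phase response curve has a second harmonic. For large finite peak and reset potentials without adaptation, we compute the new coefficient to leading order at finite coupling. If the distribution is also narrow and the synapse is biexponential, its sign is the same for every distribution shape and reversal potential: the oscillations appear on the side where the critical mode is still damped.
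\end{abstract}

\maketitle

\section{Phase transitions of spiking networks beyond the Lorentzian ansatz}

A main use of mean-field theory is to predict how a neural population passes from one dynamic regime to another. For quadratic integrate-and-fire neurons, the Ott--Antonsen or Lorentzian ansatz turns this into a question about a few differential equations \cite{OA,LBS,MPR}. The reduction needs a spike that reaches $+\infty$ and resets to $-\infty$. Neuron-specific adaptation has been included through a closure approximation \cite{CC}, and bounded voltages through a modified neuron model \cite{Cestnik}.

Gast, Solla and Kennedy \cite{GSK} brought this approach to Izhikevich neurons \cite{Izh} with distributed spike thresholds. They compared the fold and Hopf curves of their equations with simulations, found that adaptation and finite resets mainly displace these curves, and absorbed the reset into a corrected input. Their equations have since been used to relate neural heterogeneity to synchronization and computation \cite{PNAS,LMMF}. Such comparisons show where a transition occurs. They leave open whether the spiking network undergoes the same \emph{kind} of transition as its mean-field model.

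Results on phase oscillators suggest that it need not. Daido found that a second harmonic in the coupling function changes the critical exponent from $1/2$ to $1$ \cite{Daido}. This was confirmed by amplitude expansions \cite{CD} and by center-manifold calculations \cite{CN,Chiba}. The mechanism studied here is Daido's. Those models, however, have a rotational symmetry, so that each oscillator obeys an autonomous equation in a rotating frame. A neuron in an oscillating network is periodically forced and can lock at any rational frequency ratio. Averaging does not settle the matter, because the exponent concerns vanishing amplitude at fixed coupling. A Hopf theorem is known for networks of randomly spiking neurons \cite{CTV}. We are not aware of an earlier theorem that determines the onset in a noise-free heterogeneous network with finite reset.

We obtain three results, under hypotheses (H1)--(H3) of Sec.~\ref{sec:model} and for periodic states whose higher harmonics are of second order in the amplitude. Theorem~\ref{thm:main} gives the amplitude equation, together with conditions under which periodic states exist and grow linearly. Theorem~\ref{thm:reset} evaluates the coefficient for large finite resets without adaptation, with no assumption of weak coupling. Theorem~\ref{thm:narrow} treats narrow threshold distributions. There, large finite resets always give a backward transition if the synapse is biexponential and adaptation is absent. For arbitrary reset and adaptation, the linear law is generic as soon as the phase response has a second harmonic. We do not study the stability of the periodic states.

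The proof represents each neuron by its firing map \cite{KHR}. We compare this map with a M\"obius map, which is the structure behind the Ott--Antonsen ansatz \cite{MMS,GTP}. The main work is to control the difference after averaging over thresholds, across all locking intervals at once.

\section{Periodic states of coupled Izhikevich neurons}\label{sec:model}

\subsection{The spiking neural network}

We measure voltages from rest and scale the capacitance and the leak parameter to one. A neuron with threshold $\theta$ obeys
\begin{equation}
\dot v=v(v-\theta)-u+I+gs(t)(E-v),\qquad \tau_u\dot u=bv-u. \label{eq:ik}
\end{equation}
When $v$ reaches $v_p$, the neuron spikes, $v$ is reset to $v_0$, and $u$ increases by $\kappa$. Every neuron has its own variable $u$. The population is infinite, and its threshold density $p$ is Lipschitz on $\mathbb R$ and supported on a compact interval $\Theta$.

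The synaptic activation is $s=K*r$, where $r$ is the population rate. We assume that $K$ is real and that its Laplace transform $\tilde K$ is analytic and $O((1+|\lambda|)^{-2})$ in a strip around the imaginary axis. The standard example is the biexponential synapse,
\begin{equation}
\tilde K(\lambda)=\frac1{(1+\lambda\tau_1)(1+\lambda\tau_2)},\qquad \tau_1,\tau_2>0. \label{eq:biexp}
\end{equation}
The model thus differs from that of Ref.~\cite{GSK} in two respects: the synapse has a rise time, and the tails of $p$ are cut off continuously. The bifurcation parameter $\mu$ is the deviation of $I$ or $g$ from its critical value.

\subsection{Critical points of the asynchronous state}

\textbf{(H1)} At $\mu=0$ there is a constant $\bar s$ under which each neuron $\theta\in\Theta$ has an exponentially stable periodic orbit with one spike per period $T(\theta)$. The orbit depends continuously on $\theta$ and crosses $v=v_p$ transversally. Moreover $T'\ne0$ on $\Theta$, and $\bar s=\tilde K(0)\bar r$ with $\bar r=\int p/T\,d\theta$.

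The \emph{firing map} sends a spike time $t_n$ and the value $u_n$ just after the reset to the next such pair. Let $\tilde u_n$ be the deviation of $u_n$ from its value on the orbit. Linearization with $s-\bar s=e^{\lambda t}$ gives
\[
t_{n+1}-t_n-T=T_u\tilde u_n+P_1(\lambda)e^{\lambda t_n},\qquad
\tilde u_{n+1}=\Lambda\tilde u_n+P_2(\lambda)e^{\lambda t_n}.
\]
Here $|\Lambda|<1$, and each $P_i$ is the integral of $e^{\lambda t}$ against a smooth function on $[0,T]$. After transients, the interspike interval changes by $G(\lambda,\theta)e^{\lambda t_n}$, where
\[
G=P_1+\frac{T_uP_2}{e^{\lambda T}-\Lambda}.
\]
On the imaginary axis, integration by parts gives $|G|\le C/(1+|\lambda|)$ and $|\partial_\theta G|\le C$. A spike at time $t$ is displaced by $Ge^{\lambda t}/(e^{\lambda T}-1)$, so the characteristic function of the network is
\begin{equation}
D(\lambda,\mu)=1+\tilde K(\lambda)\int\frac{\lambda G(\lambda,\theta)}{T(e^{\lambda T}-1)}\,p(\theta)\,d\theta. \label{eq:D}
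\end{equation}
It is defined for small $\Re\lambda>0$, and on the imaginary axis by continuity.

\textbf{(H2)} There is an $\Omega_0$ with $\pi<\Omega_0T<3\pi$ on $\Theta$ and $\Omega_0T(\theta_*)=2\pi$ for some $\theta_*$. The density $p$ is positive and analytic near $\theta_*$, and $G(-i\Omega_0,\theta_*)\neq0$.

A contour shift near $\theta_*$ continues $D$ analytically to a neighborhood of $-i\Omega_0$.

\textbf{(H3)} $D(0,0)\ne0$, and $-i\Omega_0$ is a simple zero of $D(\cdot,0)$. Its continuation $\lambda(\mu)$ satisfies $\Re\lambda'(0)\ne0$.

Because $D(0,0)\neq0$, the asynchronous state depends analytically on $\mu$. The quantities $\bar r$, $\bar s$, $T$ and $G$ always refer to this state. The critical mode grows where $\Re\lambda(\mu)>0$ and is damped where $\Re\lambda(\mu)<0$.

\subsection{Collective oscillations}

If $s$ has period $2\pi/\Omega$, the firing map acts on the spike phase $x=\Omega t \bmod 2\pi$ and on $\tilde u$. We restrict it to a fixed thin annulus around $\tilde u=0$. A \emph{periodic state} consists of $\Omega$, a rate $r=\sum_k r_ke^{-ik\Omega t}$, and a measurable family of probability measures $\langle\cdot\rangle_\theta$ on the annulus. The measures must be invariant under the firing maps generated by $s=K*r$, and must reproduce the rate:
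\begin{equation}
r_k=\hat r_k:=\int\frac{\langle e^{ikx}\rangle_\theta}{\langle t_{n+1}-t_n\rangle_\theta}\,p(\theta)\,d\theta\qquad\text{for all }k. \label{eq:self}
\end{equation}
Following the neurons from one spike to the next then gives a time-periodic solution of the continuity equation. We also require the measures to be \emph{admissible}: they give no mass to saddle fixed points of the firing map. That is, a neuron locked one-to-one to the rhythm does not sit at an unstable phase.

We shift time so that $A=r_1>0$, and write
\begin{equation}
r_0=\bar r+A^2\rho_0,\qquad r_k=A^2\rho_k\quad(k\ge2),\qquad \|\rho\|=\sup_{k\ge2}k^{-7/5}|\rho_k|. \label{eq:trial}
\end{equation}
A family of periodic states with $A\to0$ is \emph{regular} if $\mu\to0$, $\Omega\to\Omega_0$, and $|\rho_0|+\|\rho\|$ stays bounded. A Hopf branch has $r=\bar r+2A\cos\Omega t+O(A^2)$, so it would be a regular family with $\Re\lambda(\mu)=O(A^2)$.

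We call the onset \emph{linear} if two conditions hold. First, there is a regular family with a state for every small $A>0$. Second, there are constants $c_1,c_2>0$ and a sign such that \emph{every} regular family satisfies
\[
c_1A\le\pm\Re\lambda(\mu)\le c_2A
\]
for small $A$. The onset is \emph{backward} if the sign is negative. A linear onset gives $A\asymp|\mu|$ and excludes a Hopf branch.

\section{Derivation of the amplitude equation}

\subsection{Reduction to a circle map}

We first drive the neurons with a trial rate of the form \eqref{eq:trial}, without imposing Eq.~\eqref{eq:self}. We assume $|\rho_0|+\|\rho\|\le R$ and $|r_k|\le C_*:=2\bar r|_{\mu=0}$. The second bound holds along regular families, since $|r_k|\le r_0$. All estimates are uniform over these trial rates, over admissible measures, and over $(\mu,\Omega)$ near $(0,\Omega_0)$. Constants $C,c>0$ may change from line to line and may depend on $R$.

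We label the neurons by their detuning $y=\Omega T(\theta)-2\pi$, which ranges over a compact subset of $(-\pi,\pi)$. Define
\[
W(y)\,|dy|=\frac pT\,|d\theta|,\qquad G_k(y)=\Omega\tilde K(-ik\Omega)G(-ik\Omega,\theta),\qquad \Gamma_k(y)=\frac{ik}{e^{-iky}-1}.
\]
The weight $W$ is Lipschitz on $\mathbb R$, and $|G_k|\le Ck^{-3}$, $|G_k'|\le Ck^{-2}$. Put $D_k=D(-ik\Omega,\mu)$. Then
\begin{equation}
D_k=1-\int WG_k\,\Gamma_k(y+i0)\,dy\quad(k\ge1),\qquad D_0=1+\int\frac{WG_0}{2\pi+y}\,dy. \label{eq:Dk}
\end{equation}
The function $\Gamma_k$ has $O(k)$ poles in this range, each with residue $-1$. Treating them one at a time gives
\begin{equation}
|D_k-1|\le Ck\,|\operatorname{supp}W|\,\Lip(WG_k)\le C/k. \label{eq:Dtail}
\end{equation}

\begin{lemma}\label{lem:map}
For small $A$, the firing map has an invariant Lipschitz graph over the $x$-circle that attracts the annulus. On this graph it is a circle homeomorphism $f$ with
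\begin{equation}
f=M+\phi+O(A^{17/7}),\qquad \Lip(f-M)=O(A^{10/7}). \label{eq:f}
\end{equation}
Here $M(x)=x+2\pi+y+2\arg(1+ae^{-ix})$ with $a=iAG_1(y)$. The real function $\phi=\sum_j\phi_j(y)e^{-ijx}$ has
\[
\phi_0=A^2(G_0\rho_0+Q_0),\qquad\phi_1=0,\qquad \phi_j=A^2(G_j\rho_j+\delta_{j2}Q)\quad(j\ge2).
\]
The functions $Q_0(y)$ and $Q(y)$ are analytic and do not depend on $A$, $\rho_0$ or $\rho$.
\end{lemma}

\begin{proof}
Let $\eta$ be $s-\bar s$ with its first harmonic removed. Then
\[
\|\eta\|_\infty\le CA^2+C\sum_{k\geq 2} k^{-2}\min(1,A^2k^{7/5})\le CA^{10/7}.
\]
Since $\tilde u$ contracts, orbits enter a strip $|\tilde u|\le CA$. There, the variational equation and transversality show that $\eta$ changes the derivative of the firing map by $O(\|\eta\|_\infty)$. They also show that $\eta$ changes the map itself by its linear response on the unperturbed orbit, up to $O(A\|\eta\|_\infty)$. This linear response has Fourier coefficients $O(A^2(1+|j|)^{-8/5})$ and Lipschitz constant $O(\|\eta\|_\infty)$.

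For $\eta=0$, the increment of $x$ and the new value of $\tilde u$ are analytic in $\tilde u$ and $Ae^{\pm ix}$. We seek a graph $\tilde u=Y_1+Y_2+Y_\eta$, whose terms are linear in $Ae^{\pm ix}$, quadratic in $Ae^{\pm ix}$, and linear in $\eta$. Each term solves an equation $Y(x+y)-\Lambda Y(x)=F(x)$, whose solution is $\sum_{n\ge0}\Lambda^nF(x-(n+1)y)$. The resulting graph is invariant up to $O(A^{17/7})$.

Take the vertical deviation from this graph as a coordinate. The new deviation is a contraction in the old one and has Lipschitz constant $O(A^{10/7})$ in $x$. The increment of $x$ has Lipschitz constant $O(A)$ in $x$ and $O(1)$ in the deviation. The graph transform therefore gives an attracting invariant graph, whose deviation has size $O(A^{17/7})$ and slope $O(A^{10/7})$.

On it, the first-order part of $f$ is $2A\Re(G_1e^{-ix})$, which agrees with that of $M$. The remaining quadratic terms contain only the harmonics $0$ and $\pm2$, and they define $Q_0$ and $Q$.
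\end{proof}

We have $|\phi_j|\le CA^2j^{-8/5}$ and $|\phi_j'|\le CA^2j^{-3/5}$ for $j\geq 2$. Hence $\sum(1+|j|)^{1/4}|\phi_j|\le CA^2$, and $\phi/A^2$ is uniformly H\"older of order $1/4$ in $x$ and $y$.

\subsection{Response of the population}

Let $\chi(w)=\sqrt{1-w^2}+iw$ on $[-1,1]$, continued through the upper half-plane to the real line. It satisfies $\chi-1/\chi=2iw$, $|\chi|\le1$ and $\chi=i/(2w)+O(w^{-3})$. Write $\xi=e^{ix}$. Let $\mathcal P_z$ denote the average against the Poisson kernel at $z$, or evaluation at $z$ if $|z|=1$. For $k\ge1$ and $j\geq2$ put
\begin{align}
\Psi_k&=-\frac{\xi^k-\chi^k}{w-\sin x}=2i\,\frac{\xi^k-\chi^k}{\xi-\chi}\,\frac{\chi\xi}{1+\chi\xi},\label{eq:Psi}\\
b_{kj}&=\lim_{w_0\to\infty}\int_{-w_0}^{w_0}\mathcal P_{\chi}[\xi^{-j}\Psi_k]\,dw-i\pi\delta_{kj}.\label{eq:b}
\end{align}
The integrand is $O(k|w^2-1|^{-1/2})$. For large $w$ it is $-\delta_{kj}/w+O(w^{-2})$, uniformly in $k$ and $j$. Thus $|b_{kj}|\le Ck$.

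For $j\le0$ the integrand would be $2ik\chi^{k+1-j}/(1+\chi^2)$. This is analytic in the upper half-plane and $O(w^{-2})$, so its integral vanishes. Similarly, $\mathcal P_\chi[\xi^{-2}\Psi_1]=2i|\chi|^2-2i\chi^2/(1+\chi^2)$ gives
\begin{equation}
b_{12}=2i\int|\chi|^2dw=\frac{16i}3. \label{eq:b12}
\end{equation}

Let $\vartheta=\arg(iG_1(0))$, and define
\begin{align}
n_j&=G_j(0)\rho_j+\delta_{j2}\Big[Q(0)-\frac{G_1(0)^2}{2\pi}\Big],\qquad
B_k(\rho)=W(0)\sum_{j\ge2}b_{kj}e^{i(k-j)\vartheta}n_j,\label{eq:B}\\
S&=\int W\big[G_1^2\,\Gamma_1(y+i0)^2+Q\,\Gamma_2(y+i0)\big]dy,\label{eq:S}\\
\sigma&=20\sup_{y\ne0}\,W(y)\sum_{j\ge2,\ jy\in2\pi\mathbb Z}j^{7/5}|G_j(y)|.\label{eq:sigma}
\end{align}
The term $S$ is the ordinary second-order response. The terms $B_k$ come from neurons in and near the one-to-one locking interval. The number $\sigma$ measures the strength of all other locking intervals.

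\begin{proposition}\label{prop:resp}
As $A\to0$,
\begin{align}
\hat r_1&=(1-D_1)A+A^2B_1(\rho)+o(A^2),\label{eq:r1}\\
\hat r_k&=A^2\big[(1-D_k)\rho_k+\delta_{k2}S+B_k(\rho)+\varepsilon_k\big]\qquad(k\ge2),\label{eq:rk}\\
\hat r_0&=\bar r+A^2\big[(1-D_0)\rho_0+\varepsilon_0\big].\label{eq:r0}
\end{align}
The errors satisfy $\|\varepsilon\|\le\sigma\|\rho\|+o(1)$ and $|\varepsilon_0|\le C_0(1+\|\rho\|)+o(1)$, where $C_0$ does not depend on $R$.
\end{proposition}

The proof fills the next three subsections. We call an error in the $k$th harmonic \emph{negligible} if it is at most $Ck^CA^{2+c}$ after integration over $y$. With $m_k(y)=\langle\xi^k\rangle$ we have
\begin{equation}
\hat r_k=\int Wm_kJ\,dy,\qquad J=\frac{2\pi+y}{\langle f(x)-x\rangle}=1-\frac{2\Im(a\bar m_1)}{2\pi+y}+O(A^2). \label{eq:J}
\end{equation}

\subsection{The M\"obius part}

In the variable $\xi$, the map $M$ is $e^{iy}(\xi+a)/(1+\bar a\xi)$. Its non-repelling fixed point in the closed unit disc is
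\[
z=e^{i\vartheta_y}\chi(w),\qquad w=\frac{\sin(y/2)}{|a|},\qquad \vartheta_y=\arg a+\frac y2,
\]
with $z=0$ where $a=0$. In particular $|z|\le CA/(|y|+A)$.

Since $G_1(0)\ne0$, the function $Aw(y)$ is conformal near $y=0$ and maps a fixed upper half-disc into the upper half-plane. We can therefore move the integral of $Wz^k$ onto the boundary of that half-disc. Along the new path, $z=AG_1\Gamma_1+O(A^3)$. Hence
\begin{equation}
\int Wz=(1-D_1)A+O(A^3),\qquad
\int Wz^2=A^2\!\int WG_1^2\Gamma_1(y+i0)^2+O(A^4),\qquad
\Big|\int Wz^k\Big|\le(CA)^k. \label{eq:mob}
\end{equation}

\subsection{Neurons near the one-to-one resonance}

Let $|y|\le A^{3/4}$, and put $\ell=|y|+A$ and $d=\min(1,|w^2-1|^{1/2})$. In this range $dy=2|a|(1+O(\ell))\,dw$. Taking the logarithm of the matrix of $M$ shows that, as a circle map, $M$ is the time-one map of
\[
\dot x=U(x)=2|a|\,(1+O(\ell^2))\,[w-\sin(x-\vartheta_y)],
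\]
where the prefactor does not depend on $x$. Define $\psi_k'=-(\xi^k-z^k)/U$. We claim that
\begin{equation}
m_k-z^k=\mathcal P_z[\phi(\cdot,0)\psi_k']+\text{negligible}. \label{eq:claim}
\end{equation}
We treat three groups of neurons separately.

\emph{Neurons at the edge of locking, $d\le d_0:=A^{2/5}$.} These occupy a set of $y$ of measure $O(A^{9/5})$. Let $X$ be the distance from $x$ to $\vartheta_y+(\pi/2)\operatorname{sgn}w$. Outside an arc $X\le Cd_0$, the step $f(x)-x-2\pi$ has a fixed sign and size $\asymp AX^2$. Inside the arc it is $O(Ad_0^2)$.

Each crossing of the arc thus takes at least $c/(Ad_0)$ steps. The sum of $X$ over the rest of a revolution is at most $CA^{-1}\log(1/A)$. By the ergodic theorem, $\langle X\rangle\le Cd_0\log(1/A)$. Since $z$ is within $Cd_0$ of the center of the arc, $|m_k-z^k|\le Ckd_0\log(1/A)$. Both sides of Eq.~\eqref{eq:claim} are therefore negligible.

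\emph{Locked neurons, $|w|<1$ and $d>d_0$.} The two zeros of $U$ are a distance $\asymp d$ apart, and $U$ has slope of size $\asymp Ad$ at each. Also $M(x)-x-2\pi=U(x)(1+O(A))$. Since $A^2\ll Ad^2$, the map $f$ has fixed points, and all lie within $CA/d\ll d$ of these zeros. Every invariant measure is carried by the fixed points.

Near the unstable zero, $f$ is expanding, because $Ad\ge A^{7/5}\gg A^{10/7}$. Fixed points there are saddles and carry no mass. At a fixed point $x$ near the stable zero $x_s$, Eq.~\eqref{eq:f} gives $U(x)=-\phi(x_s,0)+O(A^{2+c})$. Near $x_s$, Eq.~\eqref{eq:Psi} gives
\begin{equation}
|\psi_k'|\le\frac{Ck}{\ell d},\qquad|\psi_k''|\le\frac{Ck^2}{\ell d^2}. \label{eq:psib}
\end{equation}
Hence $\xi^k-z^k=-U\psi_k'$ equals $\phi(x_s,0)\psi_k'(x_s)$ up to $O(kA^{1+c}/d+k^2A^2/d^3)$. This error is negligible.

\emph{Drifting neurons, $|w|>1$ and $d>d_0$.} Now $1/U$ is proportional to the Poisson kernel at $z$. So $\psi_k'$ has a periodic primitive $\psi_k$, and Eq.~\eqref{eq:psib} holds on the whole circle. Integrating along the flow of $U$ with the trapezoidal rule gives
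\[
\psi_k-\psi_k\circ M=\tfrac12(\xi^k+\xi^k\circ M)-z^k+O(k^2\ell^2).
\]
We average this identity and use invariance under $f$:
\begin{equation}
m_k-z^k=\langle\psi_k\circ f-\psi_k\circ M\rangle+O(k^2\ell^2). \label{eq:cohom}
\end{equation}
Consequently, for drifting as well as for locked neurons,
\begin{equation}
|m_k-z^k|\le C\Big(\frac{kA^2}{\ell d}+k^2\ell^2\Big)\qquad\text{for all }k\ge1. \label{eq:crude}
\end{equation}

By Eqs.~\eqref{eq:f} and \eqref{eq:psib}, the average in Eq.~\eqref{eq:cohom} equals $\langle\phi(\cdot,0)\psi_k'\rangle$ up to $O(kA^{2+c}/(\ell d)+k^2A^2/d^2)$. This error is negligible, and so is $k^2\ell^2$.

It remains to replace $\langle\cdot\rangle$ by $\mathcal P_z$. Equation~\eqref{eq:crude} and $|m_l-z^l|\le2$ imply $|m_l-z^l|\le C(lA^{3/4}/d)^{1/4}$. The Fourier norm $\sum(1+|l|)^{1/4}|F_l|$ is submultiplicative. It is $O(A^2)$ for $\phi$, and $O(k^{5/4}\ell^{-1}d^{-5/4})$ for $\psi_k'$ by Eq.~\eqref{eq:Psi}. The replacement thus costs $O(k^2A^{2+3/16}\ell^{-1}d^{-3/2})$. This is negligible because $\int\ell^{-1}d^{-3/2}dy=O(\log(1/A))$, and Eq.~\eqref{eq:claim} follows.

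We now insert Eq.~\eqref{eq:claim} into Eq.~\eqref{eq:J} and freeze $W$, $a$ and $\vartheta_y$ at $y=0$. Up to negligible terms,
\begin{equation}
\int_{|y|\le A^{3/4}}W(m_kJ-z^k)\,dy=W(0)e^{ik\vartheta}\int_{-w_0}^{w_0}\Big(\mathcal P_\chi[\phi(\cdot+\vartheta,0)\Psi_k]+\frac{2|a|^2}\pi\chi^k\Im\chi\Big)dw, \label{eq:inner0}
\end{equation}
where $w_0\asymp A^{-1/4}$.

Split off $(2|a|^2/\pi)\sin^2x$ from $\phi(x+\vartheta,0)$. The remainder has no first harmonic, and its coefficient of $\xi^{-j}$ is $A^2n_je^{-ij\vartheta}$ for $j\ge2$. By Eq.~\eqref{eq:b}, it contributes $A^2B_k+i\pi W(0)A^2n_k$, where $n_1=0$. For the part split off, $\sin^2x=w^2-(w-\sin x)(w+\sin x)$ gives
\[
\mathcal P_\chi[\sin^2x\,\Psi_k]+\chi^k\Im\chi=w^2\partial_w\chi^k+w\chi^k.
\]
The right side is analytic in the upper half-plane and equals $\delta_{k2}/(4w)+O(w^{-2})$ at infinity. Its integral is therefore $-i\pi\delta_{k2}/4+O(1/w_0)$. Since $a^2=-A^2G_1^2$, the two parts add up to
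\begin{equation}
\int_{|y|\le A^{3/4}}W(m_kJ-z^k)\,dy=A^2B_k(\rho)+i\pi W(0)\phi_k(0)+\text{negligible}. \label{eq:inner}
\end{equation}

\subsection{High harmonics and the remaining resonances}

\emph{A bound for all harmonics.} Choose $C_1$ large, so that $|z|\le1/4$ for $|y|\ge C_1A$. In this range we substitute $\xi=(\zeta+z)/(1+\bar z\zeta)$. This turns $M$ into a rotation by an angle $\tilde y$, where $\cos(\tilde y/2)=\cos(y/2)/\sqrt{1-|a|^2}$. Thus $\tilde y=y+O(A^2/|y|)$ and $d\tilde y/dy=1+O(A^2/y^2)$.

By invariance, the moments $\tilde m_l=\langle\zeta^l\rangle$ satisfy $|e^{il\tilde y}-1||\tilde m_l|\le ClA^2$. Therefore
\begin{equation}
\int_{Y\le|y|\le2Y}|\tilde m_l|\,dy\le CA^2(1+lY)\log(1/A)\qquad(l\geq1,\ Y\ge C_1A). \label{eq:dyadic}
\end{equation}
Write $\xi^k=z^k+\sum_{l\ge1}c_{kl}\zeta^l$. On the circles $|\zeta|=2^{\pm h}$ with $0<h\le1$, we have $|\xi/\zeta|\le e^{C|z|h}$. Cauchy's estimate with $h=1/(1+kA/Y)$ gives $|c_{kl}|\le C2^{-h|l-k|}$.

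The range $Y\le|y|\le2Y$ hence contributes at most $CA^2(1+kA/Y)(1+kY)\log(1/A)$ to $\int|m_k-z^k|$. We sum over dyadic $Y$. For $|y|\le C_1A$ we use Eq.~\eqref{eq:crude} and the bound at the edge of locking. The result is
\begin{equation}
\int|m_k-z^k|\,dy\le CA^2(k+k^2A)\log^2(1/A). \label{eq:all}
\end{equation}
Together with Eqs.~\eqref{eq:J} and \eqref{eq:mob}, this gives $|\hat r_k|\le CA^2k^{4/3}\log^2(1/A)$ for $2\le k\le A^{-3/2}$. For larger $k$ the same bound follows from $|\hat r_k|\le C$.

For $k>\log^{60}(1/A)$, both $\hat r_k$ and the explicit terms of Eq.~\eqref{eq:rk} are thus $o(A^2k^{7/5})$, uniformly in $k$. From now on let $k\le\log^{60}(1/A)$. Negligible terms are then uniformly $o(A^2)$.

\emph{The range $|y|>A^{3/4}$.} Here $|z|\le CA^{1/4}$, and Cauchy's estimate gives $|c_{kl}-\delta_{kl}|\le Ck|z|2^{-|l-k|}$. By Eq.~\eqref{eq:dyadic}, we may replace $m_k-z^k$ by $\tilde m_k$. We may also replace $J$ by one, by Eq.~\eqref{eq:all} and because $A\int|z|^2dy=O(A^{9/4})$ over this range.

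The angle of $\zeta$ advances by $\tilde y+\phi(\arg\zeta,y)+O(A^{2+c})$. We take $\tilde y+\phi_0$ as the new integration variable and again call it $y$. It differs from the old one by $O(A^{5/4})$, with Jacobian $1+O(A^{1/2})$, so the change is negligible. Truncate $\phi$ at $|j|\le L=A^{-1/20}$. Invariance now gives
\begin{equation}
\tilde m_l=\Gamma_l(y)\Big[\sum_{2\le|j|\le L}\phi_j\tilde m_{l-j}+O(A^{2+c})\Big],\qquad0<|l|\le3L. \label{eq:moments}
\end{equation}
Note that $|\Gamma_l(y)|\le(\pi/2)/\operatorname{dist}(y,2\pi\mathbb Z/l)$.

Place a window of radius $A$ around each $y_*$ for which $y_*/2\pi$ is rational with denominator at most $3L$. There are $O(L^2)$ windows, separated by at least $cL^{-2}$. Outside them, all moments on the left of Eq.~\eqref{eq:moments} are $O(A)$. A second use of that equation gives $\tilde m_k=\Gamma_k[\phi_k+O(A^{2+c})]$, and the error is negligible.

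In a window with $ky_*\notin2\pi\mathbb Z$, both $\tilde m_k$ and $\phi_k\Gamma_k$ are $O(A^2L^2)$. These windows contribute $O(A^3L^4)$ in total. A window that contains an end of the support has $W=O(A)$ and is negligible too.

There remain at most $k$ windows, with $y_*\ne0$ and $ky_*\in2\pi\mathbb Z$. For $k=1$ there are none. In such a window, call an index $j$ resonant if $jy_*\in2\pi\mathbb Z$. Let $\epsilon$ be the sum of $|\phi_j(y_*)|$ over resonant $j\ne0$, increased by $A^{2+c'}$ with $c'>0$ small.

Nonresonant moments of order at most $3L$ are $O(A^2L^2)$. Equation~\eqref{eq:moments} therefore gives $|\tilde m_l|\le\pi\epsilon/(2|y-y_*|)$ for resonant $l$ with $0<|l|\le2L$. Using it once more,
\[
|\tilde m_k-\phi_k\Gamma_k|\le\frac{\pi^2\epsilon^2}{4|y-y_*|^2}+\frac{CA^{2+c}}{|y-y_*|}.
\]
We apply this for $|y-y_*|>\epsilon$ and use $|\tilde m_k|\le1$ closer to $y_*$. The half-residue of $\phi_k\Gamma_k$ has modulus at most $\pi\epsilon/2$. So the integrals of $W\tilde m_k$ and $W\phi_k\Gamma_k(y+i0)$ over the window differ by at most
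\[
(\pi^2/2+2+\pi/2)\,W(y_*)\epsilon<10\,W(y_*)\epsilon,
\]
apart from negligible terms. The index $2$ is not resonant, because $0<|y_*|<\pi$, so $Q$ does not enter $\epsilon$. The total over these windows is thus at most $k\sigma\|\rho\|A^2$, again apart from negligible terms.

The half-residue at $y=0$ is supplied by Eq.~\eqref{eq:inner}. We have shown that
\[
\Big|\hat r_k-\int Wz^k\,dy-\int W\phi_k\Gamma_k(y+i0)\,dy-A^2B_k\Big|\le k\sigma\|\rho\|A^2+o(A^2),
\]
where the first term on the right is absent for $k=1$. Equations~\eqref{eq:Dk} and \eqref{eq:mob} now give Eqs.~\eqref{eq:r1} and \eqref{eq:rk}.

\emph{The mean rate.} Lemma~\ref{lem:map} gives
\[
\hat r_0-\bar r=-\int\frac{W\,[2\Im(a\bar m_1)+A^2G_0\rho_0]}{2\pi+y}\,dy+O((1+\|\rho\|)A^2)+o(A^2),
\]
where the constant in the $O$-term does not depend on $R$. By Eq.~\eqref{eq:all} we may replace $m_1$ by $z$. The contour shift used for Eq.~\eqref{eq:mob} then bounds the term containing $a$ by $CA^2$, independently of $R$. This proves Eq.~\eqref{eq:r0} and completes the proof of Proposition~\ref{prop:resp}. \qed

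\subsection{Self-consistent oscillations}

We now evaluate all coefficients at $(\mu,\Omega)=(0,\Omega_0)$. Define a linear operator $\mathcal L$ and a sequence $\Phi$ by
\[
(\mathcal L\rho-\Phi)_k=D_k\rho_k-\delta_{k2}S-B_k(\rho),\qquad k\ge2.
\]
By Eq.~\eqref{eq:Dtail} and $|b_{kj}G_j|\le Ckj^{-3}$, the operator $1-\mathcal L$ is a norm limit of finite matrices. The same bounds show that $\mathcal L$, $\Phi$, $B_1$ and $\sigma$ depend continuously on the parameters. Put
\begin{equation}
\gamma(\rho)=-\Re\frac{B_1(\rho)}{\partial_\lambda D(-i\Omega_0,0)}. \label{eq:gamma}
\end{equation}

\begin{theorem}\label{thm:main}
Consider the network of Sec.~\ref{sec:model} under (H1)--(H3).

(a) Every regular family satisfies $\Re\lambda(\mu)=\gamma(\rho)A+o(A)$.

(b) Suppose that $\mathcal L$ is invertible and $\beta:=\sigma\|\mathcal L^{-1}\|\le1/2$. Then there is a regular family with a state for every small $A>0$. With $\rho^\circ=\mathcal L^{-1}\Phi$, every regular family satisfies $\limsup\|\rho-\rho^\circ\|\le2\beta\|\rho^\circ\|$.

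(c) If, in addition, $\gamma$ has no zero on the ball $\|\rho-\rho^\circ\|\le2\beta\|\rho^\circ\|$, then the onset is linear. It is backward exactly when $\gamma(\rho^\circ)<0$.
\end{theorem}

\begin{proof}
Setting $\hat r_1=A$ in Eq.~\eqref{eq:r1} gives the amplitude equation
\begin{equation}
D(-i\Omega,\mu)\,A=B_1(\rho)\,A|A|+o(A^2). \label{eq:amp}
\end{equation}
Since $D(-i\Omega,\mu)=(\partial_\lambda D+o(1))(-i\Omega-\lambda(\mu))$, this proves (a). Equation~\eqref{eq:rk} gives $\|\rho-\rho^\circ\|\le\beta\|\rho\|+o(1)$, which implies the bound in (b). The ball in (c) is compact and connected in the product topology, and $\gamma$ is continuous on it. So (c) follows from (a) and (b), and only existence remains.

We use the Kakutani--Fan--Glicksberg theorem \cite{Gl}. It states that a set-valued self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point, provided that its graph is closed and its values are nonempty and convex. Fix a small $A$ and give the set
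\[
\mathcal D=\{|\mu|+|\Omega-\Omega_0|\le R_1A,\quad|\rho_0|\le R_0,\quad\|\rho\|\le2\|\rho^\circ\|+1\}
\]
the product topology. A point of $\mathcal D$ defines a trial rate once each $A^2\rho_k$ is projected radially onto the disc of radius $C_*$. The resulting firing maps depend continuously on the point, in the $C^1$ topology.

For each point, let $\mathcal N$ be the set of finite measures on $\Theta\times\text{annulus}$ with three properties. They are invariant and give no mass to saddle fixed points, and their $\theta$-marginal, weighted by the interspike interval, is $p\,d\theta$. By disintegration, these measures correspond to the admissible families. The set $\mathcal N$ is convex, and each $\hat r_k$ is a continuous linear function on it.

The graph of $\mathcal N$ is closed. Indeed, a saddle persists under small changes of $\theta$ and of the point of $\mathcal D$, and it remains the only fixed point in a fixed neighborhood. Invariant measures of a circle homeomorphism with a fixed point are carried by fixed points. Admissible measures therefore give this neighborhood no mass, and this passes to weak limits.

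The set $\mathcal N$ is nonempty. The map $f$ is nearly an isometry, while the stable multiplier of a saddle is close to $\Lambda$. So no nonconstant orbit of $f$ converges to a saddle, and saddles repel along the circle. If $f$ has fixed points, they cannot all repel. Each $\theta$ thus has an admissible measure, and the closed graph in $\theta$ allows a measurable selection.

Let $\mathcal J:\mathbb R^2\to\mathbb C$ be the derivative of $D(-i\Omega,\mu)$ with respect to $(\mu,\Omega)$ at the critical point. It is invertible by (H3). For each element of $\mathcal N$, consider the update
\[
(\mu,\Omega)\mapsto(\mu,\Omega)-\mathcal J^{-1}\Big(1-\frac{\hat r_1}A\Big),\qquad
\rho_0\mapsto\rho_0-\frac1{D_0}\Big(\rho_0-\frac{\hat r_0-\bar r}{A^2}\Big),\qquad
\rho\mapsto\rho-\mathcal L^{-1}\Big(\rho-\frac{\hat r}{A^2}\Big).
\]
Here $\bar r$ is taken at the current $\mu$. The operator $\mathcal L^{-1}=1+\mathcal L^{-1}(1-\mathcal L)$ is continuous in the product topology on bounded sets. The update therefore has a closed graph and nonempty convex values.

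The radial projection affects only $k\ge cA^{-10/7}$, so it changes $(1-\mathcal L)\rho$ and $B_1(\rho)$ by $o(1)$. By Proposition~\ref{prop:resp}, the updated variables are
\[
(0,\Omega_0)+A\mathcal J^{-1}B_1(\rho)+o(A),\qquad \varepsilon_0/D_0+o(1),\qquad \rho^\circ+\mathcal L^{-1}\varepsilon+o(1).
\]
They lie in $\mathcal D$ if $R_0$ and $R_1$ are large and $A$ is small. At a fixed point, $|A^2\rho_k|=|\hat r_k|\le C_*$. The projection is then inactive, and Eq.~\eqref{eq:self} holds.
\end{proof}

\section{Onset of oscillations for large finite peak and reset potentials}\label{sec:reset}

Let $b=\kappa=0$ and $v_0<0<v_p$, and put $\delta=1/v_p+1/|v_0|$. Near the spike, the variable $\zeta=-1/v$ obeys
\begin{equation}
\dot\zeta=1+(\theta+gs)\zeta+(I+gsE)\zeta^2. \label{eq:zeta}
\end{equation}
The firing map therefore depends smoothly on $1/v_p$ and $1/v_0$, down to the infinite-reset network $\delta=0$. For that network at a critical point, write $\Omega=\Omega_0$, $K_k=\tilde K(-ik\Omega)$ and $V=(\theta_*+g\bar s)/2-E$. Define
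\begin{equation}
q_1=gK_1\Big(\frac{i\Omega}2-V\Big),\qquad q_2=gK_2(i\Omega-V)\rho_2-\frac{g^2K_1^2}4. \label{eq:q}
\end{equation}

\begin{theorem}\label{thm:reset}
Let $b=\kappa=0$. Suppose that the infinite-reset network satisfies (H1)--(H3) and has $D_k\ne0$ for all $k\ge2$. Then for all small $\delta>0$ the critical point persists, and there is a regular family with a state for every small $A>0$. Every regular family satisfies
\[
\limsup_{A\to0}\Big|\frac{\Re\lambda(\mu)}A-\delta\gamma_1\Big|=o(\delta),
\]
uniformly over families, where
\begin{equation}
\gamma_1=-\frac{8W(0)}{9\Omega^3}\Re\left[\frac{|q_1|}{q_1}\,\frac{4\Omega^2q_2-13q_1^2}{\partial_\lambda D}\right] \label{eq:gamma1}
\end{equation}
is evaluated at $\delta=0$ with $\rho_2=S/D_2$. If $\gamma_1\ne0$, the onset is linear for all small $\delta>0$, and it is backward if $\gamma_1<0$.
\end{theorem}

\begin{proof}
Persistence follows from (H3) and the implicit function theorem.

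Without adaptation, $G(\lambda,\theta)=-\int_0^TZ(t)e^{\lambda t}dt$ with $Z=g(E-v)/\dot v$. For $\delta=0$, a neuron of frequency $\omega$ has $v=(\theta+g\bar s)/2-(\omega/2)\cot(\omega t/2)$. Then $Z$ is a trigonometric polynomial of degree one in $\omega t$.

If $j\ge2$ and $jy\in2\pi\mathbb Z$, then $G_j(y)$ involves the Fourier coefficient of $Z$ of order $j(2\pi+y)/2\pi$. This integer exceeds $j/2$, so it is at least two. Smoothness in the reset and integration by parts give
\begin{equation}
G_j(y)=O(|g|\delta j^{-3})\qquad(j\ge2,\ jy\in2\pi\mathbb Z). \label{eq:small}
\end{equation}
In particular, $\sigma=O(\delta)$.

To find $n_2$, drive an infinite-reset neuron with only the harmonics $r_1=A$ and $r_2=A^2\rho_2$. The shifted voltage $X=v-(\theta+gs)/2$ obeys $\dot X=X^2+q(t)$, where
\[
q=I+gEs-\tfrac14(\theta+gs)^2-\tfrac12g\dot s.
\]
The first two harmonics of $q$ are $Aq_1$ and $A^2q_2$, as in Eq.~\eqref{eq:q} with $\theta$ in place of $\theta_*$. For small fixed $y\ne0$ and $A\to0$, this equation has a complex periodic solution near $i\omega/2$. It transports a Lorentzian density with firing rate $\Im X/\pi$ \cite{MPR}. Hence $\varrho=2\Im X$ is proportional to an invariant density of $f$. It satisfies
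\[
\frac{\varrho^2}4+\frac{\ddot\varrho}{2\varrho}-\frac{3\dot\varrho^2}{4\varrho^2}=q.
\]
Expanding in $A$ gives, to leading order,
\[
m_1=\frac{2Aq_1}{\omega^2-\Omega^2},\qquad m_2-m_1^2=\frac{2A^2q_2-3Aq_1m_1}{\omega^2-4\Omega^2}.
\]
On the other hand, invariance under $f=M+\phi+O(A^3)$ gives $m_1=AG_1\Gamma_1$ and $m_2-m_1^2=\phi_2\Gamma_2$ to the same order.

Put $y=2\pi\epsilon$, so that $\omega=\Omega/(1+\epsilon)$. Comparing the two expressions yields
\begin{align*}
G_1&=2\pi e^{-iy/2}\,\frac{q_1}{\Omega^2}\Big(1+\frac{3\epsilon}2\Big)+O(\epsilon^2),\\
G_2\rho_2+Q&=2\pi e^{-iy}\Big[\frac{q_1^2}{\Omega^4}\Big(1+\frac{5\epsilon}6\Big)+\frac{2\epsilon q_2}{3\Omega^2}\Big]+O(\epsilon^2).
\end{align*}
Therefore
\begin{equation}
G_2\rho_2+Q-\frac{G_1^2}{2\pi}=y\,\frac{4\Omega^2q_2-13q_1^2}{6\Omega^4}+O(y^2). \label{eq:N}
\end{equation}
Together with Eq.~\eqref{eq:small}, this shows that all $n_j$ vanish at $\delta=0$. This is why the infinite-reset theory has no term $A|A|$.

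By Eq.~\eqref{eq:zeta}, the finite-reset map for a smooth input is
\[
f_\delta(x)=f_0(x-\Omega/|v_0|)-\Omega/v_p+O(\delta^2),
\]
and this relation may be differentiated in $A$. The neuron with $y=0$ at finite reset thus has detuning $\Omega\delta+O(\delta^2)$ at infinite reset. The shift of $x$ only multiplies the left side of Eq.~\eqref{eq:N} by $1+O(\delta)$. Hence
\begin{equation}
n_2=\delta\,\frac{4\Omega^2q_2-13q_1^2}{6\Omega^3}+O(\delta^2). \label{eq:n2}
\end{equation}

As $\delta\to0$, the operator $\mathcal L$ tends in norm to the invertible diagonal operator $(D_k)$. Also $\beta\to0$ and $\rho^\circ\to(S/D_2,0,0,\dots)$. On the ball of Theorem~\ref{thm:main}(c), Eq.~\eqref{eq:small} gives $\sum_{j\ge3}|n_j|=o(\delta)$. By Eq.~\eqref{eq:b12},
\[
B_1=\frac{16}3W(0)\frac{|q_1|}{q_1}\,n_2+o(\delta).
\]
Theorem~\ref{thm:main} now gives all the assertions.
\end{proof}

The condition $\gamma_1\ne0$ is generic whenever $S\ne0$. Indeed, $D_2-1$ is proportional to $K_2$, so $q_2$ is then a nonconstant M\"obius function of $K_2$. With the other quantities fixed, $\gamma_1$ vanishes only if $K_2$ lies on one particular circle or line.

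\section{Onset of oscillations for narrow threshold distributions}

Fix an uncoupled neuron $\bar\theta$ with a periodic orbit as in (H1). Let its period be $T$ and its frequency $\omega=2\pi/T$, with $\omega'(\bar\theta)\ne0$. Any reset and any adaptation are allowed. We take
\[
p(\theta)=\Delta^{-1}p_0\big((\theta-\bar\theta)/\Delta\big),\qquad g=\Delta\hat g,
\]
where $p_0$ is a Lipschitz density with compact support, and we use $g$ as the bifurcation parameter.

The numbers $Z_k=-\partial_gG(-ik\omega,\bar\theta)|_{g=0}$ are, up to a factor $T$, the Fourier coefficients of the phase response to a conductance. Let $P$ be the density of $\nu=\omega'(\bar\theta)(\theta-\bar\theta)/\Delta$, and put
\[
h_k=\frac{\omega}{T^2}\tilde K(-ik\omega)Z_k,\qquad H(\nu)=\int\frac{P(\nu')\,d\nu'}{\nu+i0-\nu'}.
\]
In this scaling, a nondegenerate critical point is described by the following condition.

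\textbf{(K)} There are $\hat g>0$ and a real $\nu_0$, near which $P$ is positive and analytic, such that $\hat gh_1H=1$, $H'\ne0$ and $\Im(H/H')\ne0$ at $\nu_0$.

Since $\Im H=-\pi P$, condition (K) forces $\Im h_1>0$. Conversely, if $\Im h_1>0$, then (K) holds for a Lorentzian, for which $H=1/(\nu+i)$ after scaling. It persists if the tails are cut off continuously and far enough out.

\begin{theorem}\label{thm:narrow}
(a) Let $b=\kappa=0$, let the synapse be given by Eq.~\eqref{eq:biexp}, and suppose that (K) holds for the infinite-reset neuron. Then for all sufficiently small $\Delta>0$ and $\delta>0$, the onset at the corresponding critical point is linear and backward. No further condition on $p_0$, $E$, $\tau_1$ or $\tau_2$ is needed.

(b) Let $v_p$ and $v_0$ be finite and let $b$ and $\kappa$ be arbitrary, subject to the assumptions on the neuron $\bar\theta$. Suppose that (K) holds and $Z_2\ne0$. Then there is a continuous, compactly supported kernel $K^\sharp$ with the following property. For every real $\alpha$ outside a closed discrete set, the network with kernel $K+\alpha K^\sharp$ has a linear onset for all sufficiently small $\Delta>0$. In particular, this holds for all small $\alpha\ne0$.
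\end{theorem}

\begin{proof}
The mean conductance shifts all frequencies by the same amount, up to $O(\Delta^2)$. We absorb this shift into $\Omega$, so that $y=\Delta T(\nu_0-\nu)+O(\Delta^2)$. As $\Delta\to0$, we have $W\sim P/(\Delta T^2)$, $G_k/\Delta\to-\hat gT^2h_k$ and $Q=O(\Delta^2)$. With $P$, $H$ and $H'$ evaluated at $\nu_0$, it follows that
\begin{equation}
D_k\to1-\hat gh_kH,\qquad S\to-T\hat g^2h_1^2H',\qquad W(0)n_j\to-\hat gPh_j\rho_j,\qquad\Delta\,\partial_\lambda D\to-i\hat gh_1H'. \label{eq:limits}
\end{equation}
Also $D_0\to1$. The convergence of $D_1$ is locally uniform for complex $\nu_0$ and $\hat g$. So (K) and the implicit function theorem give a critical point satisfying (H1)--(H3).

The bound \eqref{eq:Dtail} is uniform in $\Delta$, because $|\operatorname{supp}W|=O(\Delta)$ and $\Lip(WG_k)=O(k^{-3}(\Delta^{-1}+k))$. Hence $\mathcal L$, $\Phi$ and $\gamma/\Delta$ converge in norm to limits $\mathcal L_\infty$, $\Phi_\infty$ and $\gamma_\infty$. A resonance with $y\ne0$ needs $j\ge c/\Delta$, so $\sigma=O(\Delta^{3/5})$. By Theorem~\ref{thm:main}, the onset is linear for small $\Delta$ whenever $\mathcal L_\infty$ is invertible and $\gamma_\infty(\mathcal L_\infty^{-1}\Phi_\infty)\ne0$.

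Suppose that $h_k=O(\epsilon k^{-3})$ for $k\ge2$, with $\epsilon$ small. Then $\mathcal L_\infty=1+O(\epsilon)$ and $\rho^\circ=(S,0,0,\dots)+O(\epsilon)$. We insert Eqs.~\eqref{eq:b12} and \eqref{eq:limits} into Eq.~\eqref{eq:gamma}. The factor $H'$ cancels, and
\begin{equation}
\gamma_\infty(\rho^\circ)=-\frac{16}3\,T\hat g^2P(\nu_0)\,|h_1|\Im h_2+O(\epsilon^2). \label{eq:sign}
\end{equation}
The shape of the distribution therefore has no influence on the sign of the leading term.

(a) The limits above also hold as $\Delta$ and $\delta$ tend to zero jointly. Equation~\eqref{eq:small} is uniform in $\Delta$. Moreover, $Q(0)-G_1(0)^2/2\pi$ is $g^2$ times a smooth function that vanishes at $\delta=0$, so it is $O(\Delta^2\delta)$. By Eq.~\eqref{eq:n2}, the ratio $\gamma/(\Delta\delta)$ thus converges, uniformly on the ball of Theorem~\ref{thm:main}(c). Its limit is the leading term of Eq.~\eqref{eq:sign}, with $h_1$ and $h_2$ replaced by
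\[
h_1=\frac{2\pi}{\omega^2T^2}K_1\Big(V-\frac{i\omega}2\Big),\qquad h_2^*=\frac2{3\omega T^2}K_2(V-i\omega),
\]
where $V=\bar\theta/2-E$. For the biexponential synapse,
\[
\Im\Big[K_k\Big(V-\frac{ik\omega}2\Big)\Big]=\frac{k\omega}2|K_k|^2\big[2V(\tau_1+\tau_2)+k^2\omega^2\tau_1\tau_2-1\big].
\]
The last bracket is positive for $k=1$, because $\Im h_1>0$. It increases with $k$, so $\Im h_2^*>0$. The limit of $\gamma/(\Delta\delta)$ is negative, which proves (a).

(b) Choose $\varphi\in C_c^\infty(0,\infty)$ with $\sum_n\varphi(t+nT)=1/T$. Put
\[
K^\sharp(t)=\varphi(t)\sum_{|k|\ge2}c_ke^{-ik\omega t},\qquad c_{-k}=\bar c_k.
\]
Then $\tilde K^\sharp(-ik\omega)=c_k$ for $|k|\ge2$, while $\tilde K^\sharp$ vanishes at $0$ and $\pm i\omega$. So (K) does not depend on $\alpha$.

Take $c_k=-\tilde K(-ik\omega)$ for $k\ge3$. Since $Z_2\ne0$, we can choose $c_2$ so that $h_2=i\epsilon$ at $\alpha=1$, with $\epsilon>0$ small. As $c_k=O(k^{-2})$, the new kernels satisfy the assumptions of Sec.~\ref{sec:model}. At $\alpha=1$, the operator $\mathcal L_\infty$ is invertible and the coefficient \eqref{eq:sign} is nonzero.

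The operator $1-\mathcal L_\infty$ is compact and affine in $\alpha$. By the analytic Fredholm theorem, $\mathcal L_\infty^{-1}$ is meromorphic in $\alpha\in\mathbb C$. For real $\alpha$, the number $\gamma_\infty(\rho^\circ)$ is the real part of a meromorphic function, and is hence itself the restriction of a meromorphic function. It is nonzero at $\alpha=1$, so its zeros and poles form a closed discrete set.
\end{proof}

Part (a) applies, for example, to a Lorentzian threshold distribution with a distant continuous cutoff whenever
\[
(\bar\theta-2E)(\tau_1+\tau_2)+\omega^2\tau_1\tau_2>1.
\]
This includes all sufficiently slow inhibitory synapses. With infinite reset, the weak-coupling limit of quadratic integrate-and-fire networks is the Kuramoto--Sakaguchi model \cite{CPM}. For Lorentzian heterogeneity, that model bifurcates forward with exponent $1/2$. A finite reset, however large, changes both the exponent and the direction.

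\section{Conclusion}

We have derived an amplitude equation for collective oscillations directly from the spiking dynamics of a heterogeneous Izhikevich network. Its leading nonlinear term is $A|A|$. This term vanishes for the infinite-reset, non-adapting neurons that the Lorentzian ansatz describes. When its coefficient $\gamma$ is nonzero, no smooth system of mean-field equations undergoing a Hopf bifurcation reproduces the onset. A corrected input that is smooth near the asynchronous state, such as that of Ref.~\cite{GSK} in the spiking regime, can move the critical point but cannot generate this term. For large resets the coefficient is only of order $1/v_p+1/|v_0|$, which is compatible with good numerical agreement at moderate amplitudes.

The results have definite limits. They concern regular families near a critical point, and do not exclude small periodic states with larger higher harmonics. We have not determined the stability of the states or the range of amplitudes over which the linear law holds. A backward branch suggests an abrupt, hysteretic transition, but that is not proved here. The estimates also use a nonzero synaptic rise time, a Lipschitz threshold density, and tonic firing within the band set by (H2). Populations with silent or bursting neurons remain to be treated.

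\begin{thebibliography}{99}
\bibitem{OA} E. Ott and T. M. Antonsen, Chaos \textbf{18}, 037113 (2008).
\bibitem{LBS} T. B. Luke, E. Barreto, and P. So, Neural Comput. \textbf{25}, 3207 (2013).
\bibitem{MPR} E. Montbri\'o, D. Paz\'o, and A. Roxin, Phys. Rev. X \textbf{5}, 021028 (2015).
\bibitem{CC} L. Chen and S. A. Campbell, Exact mean-field models for spiking neural networks with adaptation, arXiv:2203.08341.
\bibitem{Cestnik} R. Cestnik, Two-phase quadratic integrate-and-fire neurons: Exact low-dimensional description for ensembles of finite-voltage neurons, arXiv:2603.03870.
\bibitem{GSK} R. Gast, S. A. Solla, and A. Kennedy, Macroscopic dynamics of neural networks with heterogeneous spiking thresholds, Phys. Rev. E \textbf{107}, 024306 (2023); arXiv:2209.03501.
\bibitem{Izh} E. M. Izhikevich, \emph{Dynamical Systems in Neuroscience} (MIT Press, 2007).
\bibitem{PNAS} R. Gast, S. A. Solla, and A. Kennedy, Proc. Natl. Acad. Sci. USA \textbf{121}, e2311885121 (2024).
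\bibitem{LMMF} R. Gast, S. Takasu, H. Schmidt, and A. Kennedy, A multi-ensemble mean-field reduction method for networks of globally coupled phase oscillators with arbitrary parameter distributions, arXiv:2607.09516.
\bibitem{Daido} H. Daido, Phys. Rev. Lett. \textbf{73}, 760 (1994).
\bibitem{CD} J. D. Crawford and K. T. R. Davies, Physica D \textbf{125}, 1 (1999).
\bibitem{CN} H. Chiba and I. Nishikawa, Chaos \textbf{21}, 043103 (2011).
\bibitem{Chiba} H. Chiba, A center manifold reduction of the Kuramoto--Daido model with a phase-lag, arXiv:1609.04126.
\bibitem{CTV} Q. Cormier, E. Tanr\'e, and R. Veltz, Hopf bifurcation in a mean-field model of spiking neurons, arXiv:2008.11116.
\bibitem{KHR} J. P. Keener, F. C. Hoppensteadt, and J. Rinzel, SIAM J. Appl. Math. \textbf{41}, 503 (1981).
\bibitem{MMS} S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, Chaos \textbf{19}, 043104 (2009).
\bibitem{GTP} C. C. Gong, R. Toenjes, and A. Pikovsky, Phys. Rev. E \textbf{102}, 022206 (2020).
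\bibitem{Gl} I. L. Glicksberg, Proc. Amer. Math. Soc. \textbf{3}, 170 (1952).
\bibitem{CPM} P. Clusella, B. Pietras, and E. Montbri\'o, Chaos \textbf{32}, 013105 (2022).
\end{thebibliography}

\end{document}
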